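# A Majority Threshold for Safe and Adaptive Aggregation with Black-Box Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-supervised method is safe if it does no worse than training on the labeled data alone, and adaptive if it keeps the gain that good black-box predictions offer. For prediction, existing guarantees of this kind concern particular algorithms, or compare with a baseline that has been denied some of the labels. We determine when both properties are attainable for arbitrary algorithms trained on all the labels, at a fixed sample size and with no assumption on stability, complexity or label noise. The necessary and sufficient condition is that some value of the predictions makes some label more likely than not. If it holds, a slowly growing number of extra unlabeled points suffices to match the best candidate algorithm up to a uniformly vanishing error. If it fails, every procedure can be made to lose at least $1/16$ in classification error, at every sample size and even with unlimited unlabeled data. With finitely many classes, the same condition decides whether the test error of an arbitrary trained model can be estimated without held-out labels. The main tool is a pinning lemma that holds at a prescribed sample size. The convergence rates we obtain are slow.

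## 1 Introduction

Black-box models can attach several predicted labels to every unit of a large unlabeled sample. Training on these labels may help or hurt, and the user rarely knows which. Shan et al. (2025) asked for a procedure that is *safe*, meaning no worse than using the labeled data alone, and *adaptive*, meaning able to exploit a good prediction without being told which one it is. Their method, SADA, has both properties asymptotically for inference on a fixed-dimensional parameter. For prediction, they bound the excess risk of a weighted empirical risk minimizer and show that the bound has the labeled-only minimax rate.

The prediction problem is left open in three respects. First, two bounds of the same order do not compare two risks under the distribution at hand. Second, algorithms used in practice, such as the vision transformer in their experiment, are not known to minimize empirical risk over a small class. Third, a validation set changes the baseline, because it compares with an algorithm trained on fewer labels. For an arbitrary algorithm, even one label can change the risk by a constant.

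In this paper, we determine when safe and adaptive prediction is possible for arbitrary algorithms. With $Y$ the label and $\widehat{\mathbf Y}=(\widehat Y_1,\dots,\widehat Y_K)$ the predictions, it is possible if and only if

$$\max_y\ \mathbb P(Y=y\mid \widehat{\mathbf Y})>\tfrac12\quad\text{with positive probability.}\tag{1}$$

For example, it suffices that one black box is right 51% of the time, even if its errors are deterministic and adversarially placed.

We make three contributions. First, we prove this dichotomy for every joint law of the label and the predictions. Second, we give two procedures that work under (1). One estimates the risk of any trained classifier from its own training data and a few unlabeled points. The other replaces any fixed number of true labels by predicted ones, at vanishing cost to a given algorithm. Third, we prove the fact behind both procedures: under (1), no Bayes learning curve can jump at a large sample size.

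### 1.1 Related work

**Safe use of predictions.** Prediction-powered inference is due to Angelopoulos et al. (2023). Mani et al. (2025) showed that its tuned version can lose to the sample mean in finite samples. Safe semi-supervised learners have been designed for specific models (Li and Zhou, 2015; Loog, 2016), and Zhou (2026) obtained minimax rates for regression assisted by a black box. These results do not cover an arbitrary baseline.

**Aggregation and risk estimation.** Oracle inequalities for hold-out methods compare with algorithms trained on a subsample (Maillard et al., 2019). Results on the full sample use structure such as affineness (Bellec, 2018; Peng, 2026) or stability (Bousquet and Elisseeff, 2002). Garg et al. (2021) bound test error by training with additional, randomly labeled points. Luo and Barber (2024) proved hardness of testing an algorithm's expected risk, which differs from the risk of its fitted model. Gastpar et al. (2024) used linear functions over finite fields to obstruct risk estimation, and our lower bound uses the same kind of example.

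**Sample amplification and pinning.** Axelrod et al. (2022) hide synthetic observations in a real sample by shuffling. We borrow their shuffling calculation, but their method needs a generator close to the truth in $\chi^2$ divergence, which a black box with deterministic errors does not provide. The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) decorrelates a posterior after a *random* number of observations. It is false for a prescribed number, and we show that (1) restores it. Our proof combines the projection inequality of Hájek (1968) with a pigeonhole argument over scales, as in the strong regularity lemma (Alon et al., 2000). It is guided by the notion of channel dispersion (Polyanskiy et al., 2010).

### 1.2 Paper organization

Section 2 defines the problem. Section 3 states the dichotomy and the pinning theorem, Section 4 gives the two procedures, and Section 5 discusses limitations. The Supplement contains all proofs.

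### 1.3 Notations

We write $t_+=\max(t,0)$, $t_-=\max(-t,0)$ and TV for total variation distance. Logarithms are natural, and $C$ is an absolute constant that may change between lines. A plus sign between collections of observations denotes their union, with multiplicity.

## 2 Setup

Units $Z=(X,Y)$ are i.i.d. from $P$ on $\mathcal X\times\mathcal Y$. The variable $X$ records everything available for an unlabeled unit, including $\widehat{\mathbf Y}$. The predictions may therefore depend on latent variables and need not have the same form as $Y$. To avoid measurability questions, $\mathcal X$, $\mathcal Y$ and the algorithms' seed spaces are countable. No bound depends on $\mathcal X$.

The data are $\mathcal L=(Z_1,\dots,Z_n)$ and $\mathcal U=(X_{n+1},\dots,X_N)$. A *candidate algorithm* is any map from $\mathcal L$, $\mathcal U$ and an independent seed to a predictor $h$. For a loss $\ell(h,z)\in[0,1]$, the risk is $\mathcal R(h)=\mathbb E_Z\,\ell(h,Z)$. Candidates $A_1,\dots,A_M$, with $M\ge2$, produce $h_1,\dots,h_M$. Typically $A_1$ uses only $\mathcal L$, and the others are semi-supervised pipelines such as SADA or self-training.

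An *aggregation procedure* sees the data, the seeds and a *reserve* of $r$ further unlabeled units. It may rerun the candidates on other inputs, and it returns any predictor $\widehat h$. For a joint law $\Gamma$ of $(\widehat{\mathbf Y},Y)$, define the price of aggregation as

$$\Delta_{n,r}(\Gamma,M)=\sup_{\mathcal X,\,N,\,\ell,\,A_1,\dots,A_M}\ \inf_{\widehat h}\ \sup_{P:\,(\widehat{\mathbf Y},Y)\sim\Gamma}\Big\{\mathbb E\mathcal R(\widehat h)-\min_j\mathbb E\mathcal R(h_j)\Big\}.$$

A vanishing price gives safety by comparison with $A_1$ and adaptivity by comparison with the other candidates.

A *rule* is a map $f:\mathcal X\to\mathcal Y\cup\{\bot\}$, where $\bot$ means abstention. Its *margin* is

$$\gamma_P(f)=P\{f(X)=Y\}-P\{f(X)\ne Y,\ f(X)\ne\bot\}.$$

The largest margin of a rule based only on the predictions is

$$\gamma(\Gamma)=\mathbb E\Big\{2\max_y\mathbb P(Y=y\mid\widehat{\mathbf Y})-1\Big\}_+ .$$

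Condition (1) says that $\gamma(\Gamma)>0$.

## 3 The majority threshold

**Theorem 3.1 (Dichotomy).** *Fix any $\Gamma$ and any $M\ge2$.*

*(i) If $\gamma(\Gamma)>0$, then $\Delta_{n,r}(\Gamma,M)\to0$ as $\min(n,r)\to\infty$. The convergence is uniform over all label sets, all $K$, and all $\Gamma$ with $\gamma(\Gamma)$ bounded away from zero.*

*(ii) If $\gamma(\Gamma)=0$, then $\Delta_{n,r}(\Gamma,M)\ge1/16$ for all $n$ and $r$. This holds for the 0–1 loss, even if the law of $X$ is known.*

For binary labels, the second case occurs only when $Y$ is a fair coin independent of the predictions. With more classes, the predictions can cross the threshold together when none does alone. If $Y$ consists of two fair bits and each of two black boxes reveals one, the margin is zero for either black box and one for the pair.

### 3.1 Illustration with parity labels

Suppose that $Y$ is an unknown parity of $n+1$ random bits. Each label supplies one linear equation, so the problem passes from hopeless to solved within a few labels of $n$. An algorithm that correctly guesses one coefficient then has a constant advantage, while the training data often cannot check the guess. This is the source of part (ii).

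The transition is abrupt because every observation carries exactly the same amount of evidence. Suppose instead that a binary black box errs on an unknown set of mass $\eta$, which is one of exponentially many unrelated sets. Each observed error carries $\log(1/\eta)$ units of evidence, and each agreement carries $\log\{1/(1-\eta)\}$. Unless $\eta=1/2$, the total fluctuates on the scale $\sqrt n$, and the transition cannot occur at a predictable time.

This calculation concerns one family of examples. The next theorem covers every family, including those designed to cancel the fluctuations.

### 3.2 Learning curves do not jump

Fix a law $\nu$ on a finite feature set, a label set of size $q\ge2$, a rule $f$ and $\gamma\in(0,1]$. Draw $P$ from any finitely supported prior on distributions with feature law $\nu$ and $\gamma_P(f)\ge\gamma$. Given $P$, let $Z,Z_1,Z_2,\dots$ be i.i.d. from $P$, and put

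$$u_t(x,y)=\mathbb P(Y=y\mid X=x,Z_1,\dots,Z_t),\qquad u_t(x,\bot)=0.$$

We identify $u_t$ with the joint law $\nu(x)u_t(x,y)$.

**Theorem 3.2 (Pinning at a fixed sample size).** *For every $m\ge3$:*

*(i)* $\displaystyle \mathbb E\,\mathrm{TV}(u_m,u_{m+1})\le\frac{C\log q}{\gamma^2\sqrt{\log\log m}}$.

*(ii) $\mathbb E|u_{m+1}(X,f(X))-u_m(X,f(X))|\le\delta_m(\gamma)$, where $\delta_m(\gamma)\to0$ as $m\to\infty$ and $\delta_m(\gamma)$ does not depend on $q$, $\nu$, $f$ or the prior.*

The proof, in Section S2, shows that a jump at a predictable time must multiply the probability of every surviving label by nearly the same factor. Parities do this, with factor two. A positive margin forces the factor to be one.

## 4 Safe and adaptive procedures

### 4.1 Selection without held-out labels

Let $|\mathcal Y|=q<\infty$. Fix a finite family $\mathcal F$ of rules and an integer $m$ with $3\le m\le n/2$ and $m^3\le r$. Put $S=m^3$.

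**Algorithm 1.**

1. On the first $n-m$ labeled units, find the rule $\widehat f\in\mathcal F$ with the largest empirical margin $\widehat\gamma$.
2. Form a pool from the last $m$ labeled units and $S-m$ reserve units, in random order, with features $x_1,\dots,x_S$. Call $\mathbf y\in\mathcal Y^S$ *admissible* if $\widehat f$ has empirical margin at least $\widehat\gamma/2$ on $(x_s,y_s)_{s\le S}$.
3. For a list $d$ of $m$ index–label pairs, let $h_j(d)$ be the output of $A_j$ when its last $m$ labeled units are replaced by the examples that $d$ describes. Choose a function $t_j$ with values in $[0,1]$ to minimize
$$\max_{\mathbf y\text{ admissible}}\ \mathbb E_d\Big\{t_j(d)-\frac1S\sum_{s=1}^S\ell\big(h_j(d),(x_s,y_s)\big)\Big\}^2,\tag{2}$$
where $d$ has i.i.d. uniform indices labeled by $\mathbf y$. If $\widehat\gamma\le0$ or no labeling is admissible, take $t_j=0$.
4. Evaluate $t_j$ at the list describing the actual last $m$ labeled units, and call the result $\widehat{\mathcal R}_j$. Return the $h_j$ with the smallest $\widehat{\mathcal R}_j$.

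Problem (2) is a finite convex program. It uses $(qS)^m$ runs of each candidate, a number that depends on neither $n$ nor the feature dimension.

**Theorem 4.1 (Safety and adaptivity).** *Suppose that some $f\in\mathcal F$ has $\gamma_P(f)\ge\gamma>0$, and let*

$$\rho=\frac{C\log q}{\gamma^2\sqrt{\log\log m}}+2|\mathcal F|e^{-n\gamma^2/64}.$$

*For arbitrary candidates, Algorithm 1 satisfies*

$$\max_j\mathbb E\{\widehat{\mathcal R}_j-\mathcal R(h_j)\}^2\le\rho,\qquad \mathbb E\Big\{\mathcal R(\widehat h)-\min_j\mathcal R(h_j)\Big\}\le\sqrt{2M\rho}.$$

The minimum is inside the expectation, so the comparison is with the best model actually trained on all the labels. The algorithm knows neither $\gamma$ nor which rule is good. If $\mathcal F$ consists of the $K$ black boxes, it suffices that one has accuracy bounded above $1/2$ and that $\log K=o(n)$.

Conversely, when $\gamma(\Gamma)=0$, there is an algorithm whose fitted risk cannot be estimated with worst-case root mean squared error below $1/32$ (Section S5).

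### 4.2 Replacing labels by predictions

The second procedure applies to any label set, including free text. It frees some labels for validation by giving the algorithm predicted labels in their place.

**Theorem 4.2 (Substitution).** *For all $\gamma,\epsilon>0$ and every integer $w\ge1$, there is $m_0=m_0(\gamma,\epsilon,w)$ with the following property. Let $n,r\ge m_0$, let $f$ be a rule, and let $A$ be an algorithm with output $h$. There is a procedure that, without seeing the last $w$ labeled units, selects $w$ feature vectors, labels them by $f$, and runs $A$ on the resulting $n$ examples. Its output $\widetilde h$ satisfies*

$$\mathbb E\mathcal R(\widetilde h)\le\mathbb E\mathcal R(h)+\epsilon\qquad\text{for every }P\text{ with }\gamma_P(f)\ge\gamma.$$

The selection depends on $A$. The selected labels need not be correct, and $A$ need not tolerate label errors.

**Remark 1 (Unlabeled data are needed).** An accurate black box alone is not enough. With $N=n$ and $r=0$, there is a binary problem with black-box error at most $\eta\le1/2$ on which every procedure loses at least $\eta/8$, for every $n$ (Section S5).

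## 5 Discussion

Safe and adaptive prediction for arbitrary algorithms is possible exactly when the predictions sometimes identify a majority label. Black-box predictions thus have a second use besides improving a learner: they make it possible to compare learners without taking labels from them.

The dichotomy is exact, but we have not determined the rate on its positive side. Our bounds require very large $m$, and the procedures are not practical as written. We do not know whether Theorem 3.2 holds with a polynomial rate. We have also assumed that the black boxes were not fitted to the sample and that labeled and unlabeled units have the same law.

# SUPPLEMENT

## S1 Preliminaries

We work in the model of Section 3.2. Let $G=\{x:f(x)\ne\bot\}$, $g=\nu(G)$, $b(z)=\mathbf 1\{y=f(x)\}$ and $\alpha(P)=P(b=1)$. The margin is $2\alpha(P)-g$. Hence $\alpha(P)\ge(g+\gamma)/2$ and $\alpha(P)\ge\gamma$.

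The *coarse* version of $z$ is $\bar z=(x,b(z))$. When $b=1$, it determines $z$. For a collection $\mathcal D$ of full or coarse observations, let $p(\mathcal D)$ be the prior mean of the product of the corresponding factors $P(y\mid x)$ or $P(b\mid x)$. For $z$ full or coarse, put

$$u_{\mathcal D}(z)=p(\mathcal D+z)/p(\mathcal D).$$

Features have law $\nu$ under every $P$, so a new observation has conditional law $\nu(x)u_{\mathcal D}(z)$ given $\mathcal D$. Define

$$H(\mathcal D)=-\mathbb E\log u_{\mathcal D}(Z)\in[0,\log q],\qquad \bar H(\mathcal D)=-\mathbb E\log u_{\mathcal D}(\bar Z)\in[0,\log2].$$

These conditional entropies do not increase when observations are added or refined. We write $H_t$ and $\bar H_t$ when $\mathcal D$ consists of $t$ full observations. We use four elementary facts.

**(F1)** Let $\mathcal D\subset\mathcal D'$, $\kappa=H(\mathcal D)-H(\mathcal D')\le1$ and $\xi=\log\{u_{\mathcal D'}(Z)/u_{\mathcal D}(Z)\}$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(u_{\mathcal D},u_{\mathcal D'})\le\sqrt{\kappa/2}$. Also $\mathbb E\xi=\kappa$ and $\mathbb E\xi_-\le\mathbb E(e^{-\xi}-1)_+\le\mathbb E\,\mathrm{TV}(u_{\mathcal D},u_{\mathcal D'})$. Thus $\mathbb E|\xi|\le3\sqrt\kappa$. The same holds for $\bar Z$ and $\bar H$.

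**(F2)** Since $\mathbb P\{u_{\mathcal D}(Z)<e^{-s}\}\le qe^{-s}$, the $L^2$ norm of $\log u_{\mathcal D}(Z)$ is at most $\Lambda=2+\log q$. For $\bar Z$, it is at most $3$.

**(F3)** Let $\alpha_{\mathcal D}=\mathbb E\{\alpha(P)\mid\mathcal D\}$. If $\mathcal D$ has $t$ observations and $\mathcal D\subset\mathcal D'$, then
$$\mathbb E(\alpha_{\mathcal D'}-\alpha_{\mathcal D})^2\le\mathbb E\{\alpha(P)-\alpha_{\mathcal D}\}^2\le1/(4t),$$
because the posterior mean is at least as accurate as the empirical frequency.

**(F4)** Given $P$, form a multiset from $t$ i.i.d. observations and one draw from $P(\cdot\mid b=1)$. Its law has density $\sum_i b(z_i)/\{(t+1)\alpha(P)\}$ with respect to the law of a multiset of $t+1$ i.i.d. observations. By Cauchy–Schwarz, the two laws are within $(\gamma t)^{-1/2}$ in TV.

The next lemma is the source of the threshold. Put $\psi(t)=\min(t_+,1)$, so that $1-e^{-t}\le\psi(t)$.

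**Lemma S1.** *Let $u,u'$ be conditional label distributions with $u>0$ wherever $u'>0$, and let $v=\log(u'/u)$. Let $\alpha,\alpha'$ be the probabilities of $b=1$ under $u,u'$, and suppose that $2\alpha'-g\ge\gamma$. For $c\in\mathbb R$, put*
$$L_1=\mathbb E_{u'}\psi(v-c),\qquad L_2=\mathbb E_{u'}\{b\,\psi(c-v)\}.$$
*Then $\mathrm{TV}(u,u')\le(2L_1+L_2+|\alpha-\alpha'|)/\gamma$.*

*Proof.* If $c\le0$, then $\mathrm{TV}(u,u')=\mathbb E_{u'}(1-e^{-v})_+\le L_1$.

Otherwise put $\theta=e^{-c}<1$ and $k=u-\theta u'$. Then $k_-\le u'\psi(v-c)$ on $\{u'>0\}$ and $k_-=0$ elsewhere. Hence
$$\sum_{x,y}\nu(x)k(x,y)_-\le L_1,\qquad \mathrm{TV}(u,u')\le1-\theta+L_1.$$

For $x\in G$, write $a(x)=u'(x,f(x))$ and $k_f(x)=k(x,f(x))$. We bound $k_f$ in two ways. Where $a>0$, we have $k_f=u(1-e^{v-c})\le\psi(c-v)$, with $u$ and $v$ evaluated at $(x,f(x))$. Since $\sum_yk(x,y)=1-\theta$, we also have $k_f\le1-\theta+\sum_yk(x,y)_-$.

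Multiply the first bound by $a$ and the second by $1-a$, add them, and integrate over $G$. This gives
$$\alpha-\theta\alpha'\le L_2+(g-\alpha')(1-\theta)+L_1 .$$
Equivalently,
$$(2\alpha'-g)(1-\theta)\le L_1+L_2+\alpha'-\alpha .$$
The claim follows because $2\alpha'-g\ge\gamma$ and $\gamma\le1$. ∎

## S2 Proof of Theorem 3.2

### Part (i)

**Choice of scale.** Let $w_j=2^{4^j}$, and let $J$ be the largest index with $w_J\le m$. We may assume $J\ge\max(2,2\log q)$, since otherwise the claim is trivial for large $C$. Then $J\ge(\log\log m)/C$. The nonnegative quantities
$$(H_{m-w_{j+1}}-H_{m-w_j})+(H_{m+w_j}-H_{m+w_{j+1}}),\qquad \lfloor J/2\rfloor\le j<J,$$
sum to at most $\log q$. So some $w=w_j\ge J$ satisfies $w^4\le m$ and
$$\varepsilon:=(H_{m-w^4}-H_{m-w})+(H_{m+w}-H_{m+w^4})\le\frac{2\log q}{J}\le1.$$

Split the first $m+w$ observations into consecutive blocks $\mathcal C,\mathcal E,\mathcal B$ of sizes $m-w-w^3$, $w^3$ and $2w$. Define
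$$\mathcal D^-=\mathcal C+\mathcal E,\qquad \mathcal D^+=\mathcal D^-+\mathcal B,\qquad v(z)=\log\frac{u_{\mathcal D^+}(z)}{u_{\mathcal D^-}(z)},$$
with $v=-\infty$ where the numerator vanishes. Let $\mathcal G=\sigma(P,\mathcal C)$, $V=\mathbb E\{v(Z)\mid\mathcal G,Z\}$ and $c=\mathbb E(V\mid\mathcal G)$.

**Step 1: $v(Z)$ is close to $V$.** Draw fresh copies $\mathcal E^*,\mathcal B^*$ from $P$, and define $v^*$ from $\mathcal C,\mathcal E^*,\mathcal B^*$. Compare the denominators of $v$ and $v^*$ with $u_{\mathcal C}$. Compare their numerators with the predictive law given all five blocks. The block $\mathcal C$ has at least $m-w^4$ observations, and the five blocks have at most $m+w^4$.

Four applications of (F1) give $\mathbb E|v(Z)-v^*(Z)|\le12\sqrt\varepsilon$. Given $(\mathcal G,Z)$, these two variables are i.i.d. By Jensen's inequality,
$$\mathbb E|v(Z)-V|\le12\sqrt\varepsilon.\tag{S1}$$

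**Step 2: $V$ is close to $c$.** Put $\Phi(\mathcal D)=\log\{p(\mathcal D+\mathcal B)/p(\mathcal D)\}$. By the definition of $u$,
$$v(Z)=\Phi(\mathcal D^-+Z)-\Phi(\mathcal D^-).$$
The second term is independent of $Z$ given $\mathcal G$. With $T=\Phi(\mathcal D^-+Z)$, it follows that
$$V-c=\mathbb E(T\mid\mathcal G,Z)-\mathbb E(T\mid\mathcal G).$$

Given $\mathcal G$, the $w^3+1$ observations in $\mathcal E+Z$ are i.i.d. and independent of $\mathcal B$, and $T$ is symmetric in them. The centered projections of $T$ on these observations are therefore orthogonal and have equal norms. Bessel's inequality gives $(w^3+1)\mathbb E(V-c)^2\le\mathbb ET^2$. Since $T$ is a sum of $2w$ log predictive probabilities, (F2) gives $\mathbb ET^2\le(2w\Lambda)^2$. Thus
$$\mathbb E|V-c|\le2\Lambda/\sqrt w.\tag{S2}$$

**Step 3: $c$ can be read from the data.** Let $\widehat c$ be a median of $v(x,f(x))$ under $\nu(\cdot\mid G)$. It is a function of $\mathcal D^+$, and it is finite because $\alpha_{\mathcal D^+}>g/2$. The set
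$$\{x\in G:|v(x,f(x))-c|\ge|\widehat c-c|\}$$
has $\nu$-mass at least $g/2$. Given $P$ and $\mathcal D^+$, the probability that $X$ lies in this set and $b(Z)=1$ is therefore at least $\alpha(P)-g/2\ge\gamma/2$. Hence
$$\mathbb E|\widehat c-c|\le\frac2\gamma\,\mathbb E\{b(Z)\,|v(Z)-c|\}.\tag{S3}$$

**Conclusion.** By (S1)–(S3), $\mathbb E|v(Z)-\widehat c|\le C\log q/(\gamma\sqrt J)$. Given $\mathcal D^+$, the law of $Z$ is $u_{\mathcal D^+}$, under which $f$ has margin at least $\gamma$. Apply Lemma S1 with the constant $\widehat c$, take expectations, and use (F3). This yields
$$\mathbb E\,\mathrm{TV}(u_{m-w},u_{m+w})\le\frac{C\log q}{\gamma^2\sqrt J}.$$
Since $(u_t)$ is a martingale, the same bound holds with $u_m$ or $u_{m+1}$ in place of $u_{m+w}$. The triangle inequality completes part (i).

### Part (ii)

Here $o(1)$ tends to zero as $m\to\infty$, at a rate depending only on $\gamma$. Apply the pigeonhole argument to $\bar H$ with $w_j=2^{6^j}$. It gives $w\to\infty$ with $w^6\le m$ and
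$$(\bar H_{m-w^6}-\bar H_{m-w})+(\bar H_{m+w}-\bar H_{m+w^6})=o(1).$$
Let $\mathcal C$ and $\mathcal E$ consist of $m-w-w^5$ and $w^5$ full observations. Let $\mathcal B$ consist of $w^2$ *coarse* observations. Define $\mathcal D^\pm,v,\mathcal G,V,c,\widehat c$ as before. Also put $\bar v=v(\bar Z)$ and $\bar V=\mathbb E(\bar v\mid\mathcal G,Z)$.

**The coarse block is informative enough.** We claim that
$$\bar H(\mathcal D^+)\le\bar H_{m+w}+o(1).\tag{S4}$$
With probability $1-o(1)$, the block $\mathcal B$ contains $2w$ observations with $b=1$. These are full observations from $P(\cdot\mid b=1)$. Add the first $2w$ of them to $\mathcal D^-$. By $2w$ applications of (F4), the resulting multiset has, jointly with $\bar Z$, a law within $\tau=o(1)$ of that for $m+w$ ordinary observations.

Couple the two laws and condition on whether the coupling succeeds. This shows that the conditional entropies of the bit $b(Z)$ differ by at most $h_{\rm bin}(\tau)+\tau\log2$, where $h_{\rm bin}$ is the binary entropy. The multiset is a function of $\mathcal D^+$, so (S4) follows.

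**Steps 1–3.** The five blocks in Step 1 now have at most $m+w^6$ observations. By (S4) and the coarse form of (F1), that step gives $\mathbb E|\bar v-\bar V|=o(1)$. In Step 2, $T$ is now a sum of $w^2$ coarse log probabilities, so $\mathbb E|V-c|\le3w^2/w^{5/2}=o(1)$. On $\{b(Z)=1\}$, we have $v(Z)=\bar v$ and $V=\bar V$. With (S3), this gives
$$\mathbb E|\widehat c-c|=o(1),\qquad \mathbb E\{b(Z)\,|\bar v-\widehat c|\}=o(1).\tag{S5}$$

**A one-sided bound for the other labels.** Let $\zeta=v(Z)-\bar v$. It is the log ratio of the two predictive laws of $Z$ given $\bar Z$, so $\mathbb E(e^{-\zeta}\mid\mathcal D^+,\bar Z)\le1$. Put $\zeta'=\min(\zeta,1)$. From $\zeta'\ge1-e^{-\zeta}$ and $\mathbb P(\zeta<-s)\le e^{-s}$, we obtain
$$\mathbb E(\zeta'\mid\mathcal D^+,\bar Z)\ge0,\qquad \mathbb E\zeta'^2\le3.$$

Let $W_1=\psi(\bar V-c)$, a function of $(\mathcal G,Z)$, and $W_2=\psi(\bar v-\widehat c)$, a function of $(\mathcal D^+,\bar Z)$. The preceding bounds give $\mathbb E(W_1-W_2)^2=o(1)$. Therefore
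$$
\begin{aligned}
o(1)=\mathbb E\{W_1(V-c)\}&=\mathbb E\{W_1(\bar V-c)\}+\mathbb E(W_1\zeta)\\
&\ge\mathbb EW_1^2+\mathbb E(W_2\zeta')-\sqrt{3\,\mathbb E(W_1-W_2)^2}\\
&\ge\mathbb EW_1^2-o(1).
\end{aligned}
$$
Hence $\mathbb E\psi(\bar v-\widehat c)=\mathbb EW_2=o(1)$.

**Conclusion.** Apply Lemma S1 to the binary label $b$, with the rule that predicts $1$ on $G$ and abstains elsewhere. The last bound controls $L_1$, (S5) controls $L_2$, and (F3) controls $|\alpha-\alpha'|$. So the coarse predictive laws given $\mathcal D^-$ and $\mathcal D^+$ are within $o(1)$ in expected TV.

Uniform continuity of $h_{\rm bin}$ gives $\bar H_{m-w}-\bar H(\mathcal D^+)=o(1)$. By (S4),
$$\bar H_m-\bar H_{m+1}\le\bar H_{m-w}-\bar H_{m+w}=o(1).$$
Pinsker's inequality completes the proof. ∎

## S3 Proof of Theorem 4.1

By Hoeffding's inequality, all empirical margins in step 1 are within $\gamma/4$ of the truth, except with probability $2|\mathcal F|e^{-n\gamma^2/64}$. On this event,
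$$\widehat\gamma\ge3\gamma/4,\qquad \gamma_P(\widehat f)\ge\widehat\gamma/2+\gamma/8.$$
Condition on the first $n-m$ labeled units, on $\mathcal U$ and on the seeds, and assume that the event holds.

**The value of the program.** Fix the pool features. A labeling $\mathbf y$ defines the law $P_{\mathbf y}$ of $(s,y_s)$ for a uniform index $s$. All these laws have the same feature marginal. Under an admissible one, the rule $s\mapsto\widehat f(x_s)$ has margin at least $3\gamma/8$. Thus Theorem 3.2 applies to every prior on admissible labelings.

Write $\phi_d(s,y)=\ell(h_j(d),(x_s,y))$, and let $Q=\mathbb E_{P_{\mathbf y}}\phi_d$ be the pool average in (2). The objective is convex in $t_j$, so by the minimax theorem the optimal value is the maximum over priors of $\mathbb E\operatorname{var}(Q\mid d)$. For two further observations $Z,Z'$ from $P_{\mathbf y}$,
$$\operatorname{var}(Q\mid d)=\operatorname{cov}\{\phi_d(Z),\phi_d(Z')\mid d\}\le\mathbb E\{\mathrm{TV}(u_d,u_{d+Z'})\mid d\}.$$
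The inequality holds because $\phi_d(Z)\phi_d(Z')\in[0,1]$, and the right side is the TV distance between the conditional law of $(Z,Z')$ and the product of its marginals. By Theorem 3.2(i), the optimal value is at most $C\log q/(\gamma^2\sqrt{\log\log m})$.

**From the pool to the population.** Give the reserve units their unobserved labels. Because the pool is randomly ordered, it is an i.i.d. sample from $P$, and the positions of its labeled units are a uniform list of distinct indices independent of it. Three further errors arise.

- By Chebyshev's inequality, the true labeling is inadmissible with probability at most $64/(S\gamma^2)$.
- Distinct indices and i.i.d. indices differ in TV by at most $m^2/S=1/m$.
- The predictor $h_j$ is independent of the other $S-m$ pool units, so $\mathbb E\{Q-\mathcal R(h_j)\}^2\le(m/S)^2+1/(4S)$.

All three are absorbed by enlarging $C$, which proves the first claim.

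Finally, the minimizer of the estimated risks satisfies
$$\mathcal R(\widehat h)-\min_j\mathcal R(h_j)\le\Big[2\sum_j\{\widehat{\mathcal R}_j-\mathcal R(h_j)\}^2\Big]^{1/2}.\tag{S6}$$
Jensen's inequality gives the second claim. ∎

## S4 Proof of Theorem 4.2

We first replace one label in a finite pool.

**Lemma S2.** *Fix a rule $f$ on $\{1,\dots,S\}$ that does not always abstain. Let $\phi(\mathcal D,z)\in[0,1]$ be defined for multisets $\mathcal D$ of $t+1$ observations. There is a probability kernel $\sigma(x\mid\mathcal D_t)$ on $G$ such that, under every $P_{\mathbf y}$ with margin at least $\gamma$,*
$$\mathbb E\sum_{x\in G}\sigma(x\mid\mathcal D_t)\,\phi\big(\mathcal D_t+(x,f(x)),Z\big)\le\mathbb E\phi(\mathcal D_{t+1},Z)+\delta'_t(\gamma).$$
*Here $\mathcal D_t$ is an i.i.d. sample of size $t$, and $\delta'_t(\gamma)\to0$ depends only on $t$ and $\gamma$.*

*Proof.* Kernels form a compact convex set in the product topology. Each labeling imposes a continuous affine constraint. By compactness, it suffices to satisfy finitely many constraints. By the minimax theorem, it then suffices to satisfy their average under an arbitrary finitely supported prior.

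Fix such a prior, and let $(X',b')$ be a further coarse observation. By (F4),
$$\mathbb E\phi(\mathcal D_{t+1},Z)=\mathbb E\Big[\frac{b'}{\alpha(P)}\,\phi\big(\mathcal D_t+(X',f(X')),Z\big)\Big]+o(1),$$
where the integrand is zero for $X'\notin G$. We make three replacements.

1. Replace $\alpha(P)$ by $\alpha_{\mathcal D_t}$. Both are at least $\gamma$, so by (F3) this costs at most $\gamma^{-2}t^{-1/2}$.
2. Condition on $(\mathcal D_t,Z,X')$. This replaces $b'$ by $u_{\mathcal D_t+Z}(X',f(X'))$ at no cost.
3. Replace that factor by $u_{\mathcal D_t}(X',f(X'))$. By Theorem 3.2(ii), this costs at most $\delta_t(\gamma)/\gamma$.

The result is the left side of the claimed inequality for the kernel
$$\sigma(x\mid\mathcal D_t)=\nu(x)\,u_{\mathcal D_t}(x,f(x))/\alpha_{\mathcal D_t}.\qquad∎$$

To prove the theorem, take $w<m\le n$ with $S=m^3\le r$. Below, $m\to\infty$ with $\gamma$ and $w$ fixed. Condition on the first $n-m$ labeled units, on $\mathcal U$ and on the seed. Form a randomly ordered pool of size $S$ from the next $m-w$ labeled units and the reserve. With probability $1-o(1)$, the rule $f$ has margin at least $\gamma/2$ under the pool's true labeling. If $f$ abstains on the whole pool, use arbitrary examples.

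Let $\phi_m(\mathcal D,z)$ be the loss at $z$ when $A$ receives $\mathcal D$ as its last $m$ labeled units, averaged over the orderings of $\mathcal D$. For $t=m-1,\dots,m-w$, apply Lemma S2 to $\phi_{t+1}$ with margin $\gamma/2$, and define
$$\phi_t(\mathcal D,z)=\sum_x\sigma_t(x\mid\mathcal D)\,\phi_{t+1}\big(\mathcal D+(x,f(x)),z\big).$$
For every pool labeling with margin at least $\gamma/2$, the $w$ inequalities add up to
$$\mathbb E\phi_{m-w}(\mathcal D_{m-w},Z)\le\mathbb E\phi_m(\mathcal D_m,Z)+o(1).\tag{S7}$$

The procedure starts from the $m-w$ labeled pool units and adds examples drawn from $\sigma_{m-w},\dots,\sigma_{m-1}$ in turn. It orders the $m$ examples at random and runs $A$.

Now average (S7) over the pool. On the right, all $m+1$ indices are distinct with probability $1-o(1)$, and the corresponding units are then i.i.d. from $P$. So the right side is $\mathbb E\mathcal R(h)+o(1)$. Similarly, the left side is within $o(1)$ of the expected pool-average loss of $\widetilde h$.

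Given the labeled positions and the random ordering, $\widetilde h$ is one of at most $S^w$ predictors, indexed by the added positions. Each depends on at most $m$ pool units. By Hoeffding's inequality and a union bound, the expected maximum difference between their pool-average losses and their risks is at most
$$m/S+C\sqrt{w\log S/S}=o(1).$$
Thus $\mathbb E\mathcal R(\widetilde h)\le\mathbb E\mathcal R(h)+o(1)$, with an error depending only on $m$, $\gamma$ and $w$. ∎

## S5 Proof of Theorem 3.1

**Part (i).** Let $f$ predict the label with conditional probability above $1/2$ given $\widehat{\mathbf Y}$, and abstain when there is none. Its margin is $\gamma(\Gamma)$.

Apply Theorem 4.2 to each candidate. The resulting predictors are independent of the last $w$ labeled units. Choose the one with the smallest average loss on those units. By Hoeffding's maximal inequality,
$$\mathbb E\mathcal R(\widehat h)\le\min_j\mathbb E\mathcal R(h_j)+\epsilon+\sqrt{\frac{\log M}{2w}}$$
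whenever $n,r\ge m_0(\gamma(\Gamma),\epsilon,w)$. The price is nonnegative, as a constant loss shows. Since $\epsilon$ and $w$ are arbitrary, part (i) follows, with the stated uniformity.

**Part (ii).** Identify $\mathcal Y$ with a set of positive integers, and let $F^{-1}_{\widehat{\mathbf Y}}$ be the conditional quantile function of $Y$ under $\Gamma$. Draw $\widehat{\mathbf Y}$ from its marginal law and an independent $\xi$ uniformly from $(0,1/2)$. Put
$$Y^{(0)}=F^{-1}_{\widehat{\mathbf Y}}(\xi),\qquad Y^{(1)}=F^{-1}_{\widehat{\mathbf Y}}(\xi+1/2).$$
No conditional atom exceeds $1/2$, so $Y^{(0)}\ne Y^{(1)}$.

Draw an independent uniform vector $\mathbf V\in\mathbb F_2^{n+1}$ and an independent fair bit $B$. For $\mathbf a\in\mathbb F_2^{n+1}$, define $P_{\mathbf a}$ by
$$X=(\widehat{\mathbf Y},Y^{(0)},Y^{(1)},\mathbf V,B),\qquad Y=Y^{(\langle\mathbf a,\mathbf V\rangle+B)},$$
with addition modulo two. The superscript is a fair bit independent of $(\widehat{\mathbf Y},\xi)$, so $(\widehat{\mathbf Y},Y)\sim\Gamma$ for every $\mathbf a$. The law of $X$ does not depend on $\mathbf a$. A labeled unit reveals exactly one linear equation in $\mathbf a$.

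Take two candidates, indexed by $s\in\{0,1\}$, and repeat them if $M>2$. Candidate $s$ solves the $n$ equations together with $a_1=s$ and predicts with any solution. If there is no solution, it predicts arbitrarily.

Let $\mathbf a$ be uniform. Put $E=\operatorname{span}(\mathbf V_1,\dots,\mathbf V_n)$ and $E'=\operatorname{span}(E,\mathbf e_1)$, where $\mathbf e_1$ is the first coordinate vector. If the test vector lies outside $E$, its label is conditionally uniform on two values, so every procedure errs with probability at least $1/2$. Candidate $a_1$ is correct on $E'$ and errs with probability $1/2$ outside it. Averaged over $\mathbf a$, the excess 0–1 risk of any procedure over candidate $a_1$ is therefore at least
$$\tfrac12\,\mathbb P(\mathbf V\in E'\setminus E)\ \ge\ \tfrac14\,\mathbb P(\mathbf e_1,\mathbf V_1,\dots,\mathbf V_n\text{ form a basis})\ =\ \tfrac14\prod_{i=1}^n(1-2^{-i})\ >\ \tfrac1{16}.$$
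Some $\mathbf a$ attains at least this average. ∎

**Risk estimation when $\gamma(\Gamma)=0$.** Suppose that the fitted risks of both candidates could be estimated with root mean squared error below $1/32$ under every $P_{\mathbf a}$. Then (S6) would give a selection rule with excess risk below $1/16$, contradicting part (ii).

**Proof of Remark 1.** Let $\widehat Y\equiv0$. Let $X$ contain $\mathbf V$ and an independent flag that equals one with probability $2\eta$. If the flag is one, set $Y=\langle\mathbf a,\mathbf V\rangle$. Otherwise, set $Y=0$ and display $\langle\mathbf a,\mathbf V\rangle$ in $X$.

The black box has error at most $\eta$, and each of the $n$ units supplies exactly one equation. Let both candidates predict zero when the flag is zero. The argument of part (ii), applied to test points with flag one, gives excess risk at least $2\eta/16=\eta/8$. ∎
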